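\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\CR}{Cram\'er--Rao}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\title{Unbiased estimation of adjusted relative risks, odds ratios and hazard ratios with guaranteed accuracy under adaptive designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential estimator is constructed for the coefficients of logistic, conditional logistic, Poisson and Cox regression, and for the odds ratios, relative risks and hazard ratios that they define. It is exactly unbiased, and its mean-square error (relative, in the case of ratios) is below a prescribed target for every value of the parameter. The estimator has no control over the covariates. They can be any bounded sequence that keeps supplying information, even one chosen in response to earlier outcomes. As the target decreases, the efficiency with respect to the \CR{} bound of the corresponding full, conditional or partial likelihood tends to $1$ at a polynomial rate, uniformly in how rare the events are. With one coefficient this holds uniformly over all such designs. With several, it holds for independent, identically distributed covariates and for adaptive designs whose normalized information matrix stabilizes.
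\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{relative risk} (RR), the \emph{odds ratio} (OR) and the \emph{hazard ratio} (HR) measure how an exposure affects the occurrence of an event. In applications they are usually adjusted for other variables by means of a regression model with an unknown coefficient vector $\beta\in\R^d$. Each of these ratios then has the form $\exp(a\T\beta)$ for a known vector $a$, and its logarithm is $a\T\beta$.

An ideal estimator would be unbiased, and would \emph{guarantee} a target accuracy $A$ for all $\beta$. Here accuracy means relative mean-square error (MSE) for a ratio and MSE for its logarithm. It would also need little more data than the \CR{} bound requires. A fixed sample size does not allow even the first of these properties: with given covariates and binary responses, the mean of any estimator is a bounded function of $\beta$. The bias matters most when events are rare, and the standard corrections \cite{Firth93,King01} remove only its leading term.

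Sequential sampling changes the picture for two populations without covariates. Building on \cite{Mendo25}, Mendo \cite{Mendo26a,Mendo26b} obtained unbiased estimators of the RR, the OR and their logarithms with guaranteed accuracy and high efficiency. The method of \cite{Mendo26b} eliminates the baseline risk by recording only the population in which an event occurs. This gives independent Bernoulli variables with a common parameter, to which inverse binomial sampling is applied. The same elimination of the baseline underlies conditional logistic regression and Cox's partial likelihood \cite{Cox75}, which suggests asking whether the three properties can be achieved in regression. The obstacle is that the observations no longer have a common distribution. A covariate value may never be repeated, risk sets change, and treatments may be allocated according to past outcomes.

This paper answers the question affirmatively, with a single estimator for all these models.
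\begin{itemize}
\item The estimator is unbiased and meets the target for every $\beta$ and every adaptive design that satisfies a weak growth condition on the information (Theorem~\ref{th:mse}). No bound on $\beta$ and no model for the covariates are needed.
\item For $d=1$, as in a two-arm survival trial or a matched study, its efficiency is at least $1/(1+CA^\kappa)$ for small $A$, where $\kappa<1/3$ can be chosen freely. The constant $C$ is the same for all designs, all baseline risks and all $\beta$ (Theorem~\ref{th:eff}).
\item For $d\geq2$ a bound of the same form holds whenever the normalized information matrix stabilizes. In logistic regression with independent, identically distributed (i.i.d.) covariates it is uniform in the intercept, and thus in the rarity of the event (Theorems~\ref{th:info} and \ref{th:eff}).
\end{itemize}

Earlier work provides some of these properties in isolation. Sequential methods for logistic, generalized linear and Cox models \cite{Chang92,Chang01,Sellke83} reach their nominal accuracy only asymptotically, as does recent work on inference from adaptively collected data \cite{Leiner26}. In \emph{linear} stochastic regression, stopping at a prescribed amount of information gives an unbiased estimator of a scalar coefficient with guaranteed MSE \cite{Borisov77}, and prescribed precision is also attainable for several coefficients \cite{Konev95}. For nonlinear problems, bias can be removed by truncating a telescoping series at random \cite{McLeish11,Rhee15}, at little extra cost if the series converges fast enough \cite{Vihola18}. The closest result of this type is that of Blanchet, Glynn and Pei \cite{Blanchet19}, who obtain unbiased M-estimators with finite variance and finite mean sample size. They assume i.i.d.\ data and a compact parameter set, and the variance is not prescribed.

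Random truncation is used here too, but it cannot be applied directly to the maximum likelihood estimate. With information $\tau_k$ at stage $k$, which is reached with probability $q_k$, the variance and the cost behave like $\sum 1/(q_k\tau_k)$ and $\sum q_k\tau_k$, and these cannot both be finite. The remedy in \cite{Blanchet19} compares two identically distributed halves of the sample, which an adaptive design does not provide. The approach taken here is to modify the \emph{function} that is being estimated. Multiples of the score are added to it, which preserves its mean at the true parameter and makes it progressively flatter there. The use of predictable weights to cancel a first-order error is related to the decorrelation method of \cite{Deshpande18} for linear models.

The result has three limitations. The constants are conservative, so for two populations without covariates and moderate $A$ the estimators of \cite{Mendo26b} remain preferable. There is a small probability that sampling lasts much longer than average. Lastly, the estimate of a ratio is not necessarily positive, although by Chebyshev's inequality it is so with probability greater than $1-A$.

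Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. \emph{Ville's inequality} states that a non-negative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

Section~\ref{sec:proc} introduces the model and the estimator. Section~\ref{sec:info} bounds the amount of information that the estimator consumes, and Section~\ref{sec:eff} deduces its efficiency. Conclusions are drawn in Section~\ref{sec:concl}. All proofs are given in Appendix~\ref{sec:proofs}.

\section{Estimation procedure}
\label{sec:proc}

\subsection{Observation model}

Let $(\F_t)_{t\geq0}$ be a filtration. At step $t=1,2,\ldots$ the estimator receives an $\F_{t-1}$-measurable convex function $\psi_t\colon\R^d\to\R$ of class $C^2$, which describes the covariates. It then receives an $\F_t$-measurable response $Z_t\in\R^d$. The process $(\psi_t)$ is called the \emph{design}. Writing $J_t=\nabla^2\psi_t$, it is assumed that
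\begin{align}
\label{eq:mgf}
\E\left[\exp(v\T Z_t)\mid\F_{t-1}\right]&\leq\exp\left(\psi_t(\beta+v)-\psi_t(\beta)\right),&& v\in\R^d,\\
\label{eq:sc}
J_t(b+u)&\preceq e^{|u|}J_t(b),&& b,u\in\R^d.
\end{align}
The second condition is a form of the self-concordance used in \cite{Bach10}. Two families of models satisfy these assumptions.

In the first family, step $t$ presents finitely many vectors $z_j$, at mutual distances at most $1$, with weights $c_j>0$. The response is $z_j$ with probability proportional to $c_j\exp(\beta\T z_j)$. With $\psi_t(b)=\log\sum_j c_j\exp(b\T z_j)$, Eq.~\eqref{eq:mgf} is an equality, $J_t(b)$ is the covariance matrix of the response under $b$, and $\tr J_t(b)\leq1$. Eq.~\eqref{eq:sc} holds because replacing $b$ by $b+u$ multiplies each probability by at most $e^{|u|}$. This family contains the following models.
\begin{itemize}
\item \emph{Logistic regression} (OR). The vectors are $0$ and the covariate $x_t$.
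\item \emph{Conditional logistic regression} (OR). A step is a stratum with its own arbitrary intercept. Given the number of events in it, the $z_j$ are the possible sums of the covariates of the cases.
\item \emph{Cox regression} (HR). A step is an event time, and the $z_j$ are the covariates of the subjects at risk. The baseline hazard is arbitrary.
\item \emph{Randomized allocation} (RR). Option $j$ is selected with probability $c_j$ and produces an event with probability $p_0\exp(\beta\T z_j)$. Only events count as steps. The baseline $p_0$ is unknown and can change from one subject to the next.
\end{itemize}
Algorithms 1 and 2 of \cite{Mendo26b} are the simplest instances of the fourth and second models respectively.

In the second family, $Z_t=y_tx_t$ and $\psi_t(b)=c_t\exp(b\T x_t)$, where $|x_t|\leq1$ and $y_t$ is a Poisson or Bernoulli variable with conditional mean $\psi_t(\beta)$. These are \emph{Poisson} and \emph{log-binomial regression} (RR). In the Bernoulli case Eq.~\eqref{eq:mgf} follows from $1+x\leq e^x$. In both families, any known bound on the covariates can be reduced to $1$ by rescaling.

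Define
\[
\ell_n(b)=\sum_{t=1}^n\left(b\T Z_t-\psi_t(b)\right),\qquad I_n(b)=\sum_{t=1}^nJ_t(b),
\]
and let $\tau_n(b)$ and $\lambda_n(b)$ be the trace and the smallest eigenvalue of the information matrix $I_n(b)$. The argument of $I_n$, $\tau_n$ and $\lambda_n$ is omitted when it equals $\beta$. The design is called \emph{informative} if
\begin{equation}
\label{eq:informative}
\limsup_{n\to\infty}\frac{\lambda_n}{\log(e+\tau_n)}=\infty\quad\text{with probability }1.
\end{equation}
This is the consistency condition of Lai and Wei \cite{Lai82}, with an upper limit in place of a limit. For $d=1$ it only says that $\tau_n\to\infty$.

The quantity to be estimated is $\zeta=g(\beta)$, and its error is measured in units of $s(\beta)$. Here $g\in C^2(\R^d)$ and $s>0$ are known functions such that, for all $b$ and $u$,
\begin{equation}
\label{eq:g}
|\nabla g(b)|\leq s(b),\qquad\|\nabla^2g(b)\|\leq s(b),\qquad s(b+u)\leq e^{|u|}s(b).
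\end{equation}
For the RR, OR or HR take $g(b)=s(b)=\exp(a\T b)$, and for their logarithms take $g(b)=a\T b$ and $s=1$. The requirement $|a|\leq1$ is again met by rescaling. In logistic regression, Eq.~\eqref{eq:g} also covers an individual risk (with $s=g$) and a risk difference (with $s=1$).

\subsection{An observable error radius}

Let $L(x)=2+\log d!+(d/2)\log(1+x)$. If $\ell_n$ has a maximizer $\hat\beta_n$ with $\lambda_n(\hat\beta_n)>0$, which is then unique, set
\begin{equation}
\label{eq:eps}
\varepsilon_n=\sqrt{\frac{6L(\tau_n(\hat\beta_n))}{\lambda_n(\hat\beta_n)}}.
\end{equation}
Otherwise set $\varepsilon_n=\infty$. The next result shows that one random factor controls the error of $\hat\beta_n$ at all times.

\begin{proposition}
\label{pr:radius}
There is a random variable $X\geq1$, with $\Pr[X>x]\leq e^{-x}$ for $x\geq1$, such that the following statements hold for all $n$.
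\begin{enumerate}
\item[(a)] If $\varepsilon_n\leq1$, then $|\hat\beta_n-\beta|\leq\varepsilon_nX$.
\item[(b)] If $0<x\leq1$ and $\lambda_n\geq50(X+L(\tau_n))/x^2$, then $\varepsilon_n\leq x$.
\end{enumerate}
\end{proposition}

The proof uses the method of mixtures \cite{Robbins70}, much as \cite{Lee24} does for a bounded parameter set. The mixing distribution is centred at $\beta$ and appears only in the analysis, which is why no bound on $\beta$ is required.

\subsection{The estimator}

Fix a target $A\in(0,1]$ and an exponent $\kappa\in(0,1/3)$. Define
\begin{gather}
\label{eq:par1}
q=\frac{A^\kappa}{40},\qquad\delta=\frac{A^{1/3}}{40},\qquad\delta_k=\frac{\delta}{2^k}\quad(k\geq0),\qquad\theta_k=\frac{q\sqrt A}{k\,3^k}\quad(k\geq1),\\
\label{eq:par2}
V_1=(1-20q)A,\quad q_1=1,\qquad\qquad V_k=\theta_{k-1}^2,\quad q_k=9^{2-k}q\quad(k\geq2).
\end{gather}
Stage $k$ of the procedure is executed with probability $q_k$. It has a variance budget $V_k$ and an error tolerance $\theta_k$.

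\begin{algorithm}[Estimation of $\zeta$]
\label{al:main}
\ \\
\textbf{Inputs}: $A$, $\kappa$, $g$, $s$, and the pairs $(\psi_t,Z_t)$, read in order.
\begin{enumerate}
\item Draw an integer $K\geq1$ with $\Pr[K\geq k]=q_k$, independently of all the data.
\item Let $n_0$ be the first $n$ with $\varepsilon_n\leq\delta$. Set $b_0=\hat\beta_{n_0}$, and define the functions
\[
h_0(b)=g(b)/s(b_0),\qquad M_0(b)=e^{|b-b_0|}.
\]
\item For $k=1,\ldots,K$ do the following.
\begin{enumerate}
\item With $r_{k-1}=\nabla h_{k-1}(b_{k-1})$, $\hat\tau=\tau_{n_{k-1}}(b_{k-1})$ and $S=I_{n_{k-1}}(b_{k-1})/\hat\tau$, compute
\begin{equation}
\label{eq:w}
H_k=\max\left\{\hat\tau,\ \frac{r_{k-1}\T S^{-1}r_{k-1}}{V_k}\right\},\qquad w_k=\frac{S^{-1}r_{k-1}}{H_k}.
\end{equation}
\item Let $m_k$ be the largest $m\geq n_{k-1}$ for which $Q=\sum_{t=n_{k-1}+1}^mJ_t(b_{k-1})$ satisfies
\begin{equation}
\label{eq:block}
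\tr Q\leq H_k\qquad\text{and}\qquad w_k\T Qw_k\leq V_k.
\end{equation}
With $B_k=\{n_{k-1}+1,\ldots,m_k\}$, which may be empty, define
\begin{align}
\label{eq:h}
h_k(b)&=h_{k-1}(b)+\sum_{t\in B_k}w_k\T\left(Z_t-\nabla\psi_t(b)\right),\\
\label{eq:M}
M_k(b)&=M_{k-1}(b)+|w_k|\sum_{t\in B_k}\tr J_t(b).
\end{align}
\item Let $n_k$ be the first $n>m_k$ for which $\varepsilon_n<\infty$,
\begin{equation}
\label{eq:stop}
M_k(\hat\beta_n)\,\varepsilon_n^2\leq\delta_k^2\qquad\text{and}\qquad|\nabla h_k(\hat\beta_n)|\,\varepsilon_n+M_k(\hat\beta_n)\,\varepsilon_n^2\leq\theta_k.
\end{equation}
Set $b_k=\hat\beta_{n_k}$.
\end{enumerate}
\item Stop after $N=n_K$ observations and compute
\begin{equation}
\label{eq:est}
\hat\zeta=s(b_0)\left(h_1(b_1)+\sum_{k=2}^K\frac{h_k(b_k)-h_{k-1}(b_{k-1})}{q_k}\right).
\end{equation}
\end{enumerate}
\textbf{Output}: $\hat\zeta$.
\end{algorithm}

The terms added in Eq.~\eqref{eq:h} have conditional mean zero at $b=\beta$. Hence $s(b_0)h_k(\beta)$ has mean $\zeta$ for every $k$, although it cannot be computed. The weight $w_k$ is chosen so that the gradient of $h_k$ nearly vanishes at $\beta$ if the new covariates resemble the old ones. In that case the computable value $h_k(b_k)$ is much closer to $h_k(\beta)$ than $b_k$ is to $\beta$. If the design changes and the cancellation fails, Eq.~\eqref{eq:stop} makes the procedure wait for a better $b_k$. The function $M_k$ bounds the curvature of $h_k$. With probability $1-q$ only one stage is run, and the output is simply $s(b_0)h_1(b_1)$.

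\begin{theorem}
\label{th:mse}
Assume Eqs.~\eqref{eq:mgf}, \eqref{eq:sc} and \eqref{eq:g}. For every $A\in(0,1]$, every $\beta\in\R^d$ and every informative design, Algorithm~\ref{al:main} stops with probability $1$, and
\begin{equation}
\E[\hat\zeta]=\zeta,\qquad\frac{\Var[\hat\zeta]}{s(\beta)^2}<A.
\end{equation}
In particular, the relative MSE for the RR, OR or HR, and the MSE for their logarithms, are less than $A$.
\end{theorem}

\section{Average amount of information used}
\label{sec:info}

When events are rare, or the design is unbalanced, an observation can carry arbitrarily little information. The natural measure of cost is therefore $\tau_N$. For i.i.d.\ covariates its mean is proportional to $\E[N]$.

A design is called \emph{stable} with exponent $\nu\in(0,1/2]$ if, with probability $1$, $\tau_n\to\infty$ and
\begin{equation}
\label{eq:stable}
\|I_n-\tau_n\Sigma\|\leq\Gamma(1+\tau_n)^{1-\nu},\qquad\tau_n-\tau_{n-1}\leq\Gamma\qquad\text{for all }n\geq1.
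\end{equation}
Here $\Sigma$ is a non-random positive definite matrix of trace $1$, and $\Gamma\geq1$ is a random variable with finite moments of all orders. The smallest eigenvalue of $\Sigma$ is denoted by $\sigma$. Stability places no lower bound on the speed at which information arrives. The estimator does not use $\Sigma$ or $\Gamma$.

\begin{proposition}
\label{pr:stable}
\leavevmode
\begin{enumerate}
\item[(a)] For $d=1$, every informative design with $J_t(\beta)\leq1$ is stable, with $\nu=1/2$ and $\Sigma=\Gamma=1$.
\item[(b)] Suppose that the steps can be divided into consecutive groups so that the sums $G_1,G_2,\ldots$ of $J_t(\beta)$ over the groups are i.i.d. Suppose also that $\E[G_1]$ is nonsingular and $\tr G_1\leq B$ for a constant $B\geq1$. Then the design is stable for every $\nu\in(0,1/2)$, with $\Sigma=\E[G_1]/\E[\tr G_1]$. Each moment of $\Gamma$ has a bound that depends only on $d$, $B$ and $\nu$.
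\end{enumerate}
\end{proposition}

Part (b) covers i.i.d.\ covariates, sampling in pairs, and i.i.d.\ matched sets or survival strata of bounded size. Its bound on $\Gamma$ does not deteriorate as $\E[\tr G_1]\to0$.

From now on let $a=\nabla g(\beta)/s(\beta)$, and assume $a\neq0$. For the ratios and their logarithms this is the vector $a$ used before.

\begin{theorem}
\label{th:info}
Assume Eqs.~\eqref{eq:mgf}, \eqref{eq:sc} and \eqref{eq:g}, and let the design be stable with exponent $\nu>3\kappa/2$. There are constants $A_0>0$ and $C$ such that, for $A\leq A_0$,
\begin{equation}
\label{eq:info}
\E[\tau_N]\leq(1+CA^\kappa)\,\frac{a\T\Sigma^{-1}a}{A}.
\end{equation}
They depend only on $d$, $\kappa$, $\nu$, lower bounds for $\sigma$ and $|a|$, and upper bounds for the moments of $\Gamma$.
\end{theorem}

The leading term cannot be reduced by accepting a biased estimator. This follows from the van Trees inequality \cite{Gill95}, in the sequential form given next.

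\begin{proposition}
\label{pr:lower}
Suppose that, for each $b\in\R^d$, the data have a law $\Pr_b$ under which Eq.~\eqref{eq:mgf} is an equality with $b$ in place of $\beta$, and that $\ell_n$ is the log-likelihood on $\F_n$. Consider any sequential estimator of $a\T b$ which, for every $b$, has a finite sample size $N$ and an MSE of at most $A$. Then, for all $\beta,v\in\R^d$ and $l>0$,
\begin{equation}
\label{eq:lower}
\sup_{|x|\leq l}\,v\T\E_{\beta+xv}\left[I_N(\beta+xv)\right]v\geq\frac{(a\T v)^2}{A}-\frac{\pi^2}{l^2}.
\end{equation}
\end{proposition}

The hypothesis holds in logistic and Poisson regression if the rule that generates the covariates does not involve the parameter. For i.i.d.\ covariates, taking $v=\Sigma^{-1}a$ and $l$ small recovers the leading term of Eq.~\eqref{eq:info}. For $d=1$ and $a=1$, letting $l\to\infty$ gives $\sup_\beta\E_\beta[\tau_N]\geq1/A$ for every design. Taking $l=1$ instead shows that a non-random design with bounded $\tau_n$ allows no guarantee for small $A$, so Eq.~\eqref{eq:informative} cannot be dropped.

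\section{Estimation efficiency}
\label{sec:eff}

As in \cite{Mendo26a,Mendo26b}, the variance is compared with the \CR{} bound for the information that is used on average. In its sequential form \cite{Wolfowitz47}, this bound leads to the definition
\begin{equation}
\label{eq:eta}
\eta=\frac{\nabla g(\beta)\T\left(\E[I_N]\right)^{-1}\nabla g(\beta)}{\Var[\hat\zeta]}.
\end{equation}
If the pairs $(\psi_t,Z_t)$ are i.i.d., Wald's identity gives $\E[I_N]=\E[N]\E[J_1(\beta)]$. The numerator is then the bound for a fixed sample of size $\E[N]$.

In the models that eliminate a baseline, $I_N$ is the information in the conditional or partial likelihood. In log-binomial regression with all risks at most $\rho<1$, the Fisher information lies between $I_N$ and $I_N/(1-\rho)$. The efficiency with respect to it is thus at least $(1-\rho)\eta$, and the extra loss vanishes for rare events.

\begin{theorem}
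\label{th:eff}
Under the assumptions of Theorem~\ref{th:info}, and with constants that depend on the same quantities,
\begin{equation}
\label{eq:eff}
\eta\geq\frac1{1+CA^\kappa}\qquad\text{for }A\leq A_0.
\end{equation}
In the following two cases this holds for any $\kappa\in(0,1/3)$.
\begin{enumerate}
\item[(a)] Let $d=1$ and $J_t(\beta)\leq1$. Then Eq.~\eqref{eq:eff} holds for every $\beta$ and every informative design, with $A_0$ and $C$ depending only on $\kappa$ and $|a|$.
\item[(b)] Consider logistic regression with i.i.d.\ covariates $x_t$, $|x_t|\leq1$, whose first component is constant. Let $\E[x_1x_1\T]$ be nonsingular, and write $\beta=(\beta_1,\tilde\beta)$. Then $A_0$ and $C$ depend only on $d$, $\kappa$, $|a|$, $|\tilde\beta|$ and the smallest eigenvalue of $\E[x_1x_1\T]$. For the OR and its logarithm they are therefore independent of the intercept $\beta_1$.
\end{enumerate}
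\end{theorem}

As an example of part (a), consider the HR in a two-arm trial with proportional hazards. Recruitment, allocation and non-informative censoring may depend on the past in any manner, and the baseline hazard is arbitrary. Provided that information keeps accruing, Algorithm~\ref{al:main} returns an unbiased estimate with relative MSE below $A$. For $A\leq A_0$ it uses on average at most $(1+CA^\kappa)/A$ units of information, where $A_0$ and $C$ depend on $\kappa$ alone. The same is true of the RR and the OR in the two-population setting of \cite{Mendo26b} when the baseline risk drifts arbitrarily.

\section{Conclusions}
\label{sec:concl}

Exact unbiasedness and guaranteed accuracy, previously available for two homogeneous populations, have been obtained for the regression models from which the RR, OR and HR are usually estimated. Neither property requires identically distributed observations or control over the covariates. For stable designs, which in the case of one coefficient include all informative designs with bounded information per step, the two properties have no first-order cost, however rare the events are.

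Three questions remain open. The first is the smallest possible order of $1-\eta$. The second is whether the ratio estimator can be made positive while keeping its other properties. The third is what efficiency can be attained for $d\geq2$ when the design is not stable.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pr:radius}}

Let $\omega$ be the volume of the unit ball of $\R^d$, so that $f(v)=e^{-|v|}/(d!\,\omega)$ is a probability density. By Eq.~\eqref{eq:mgf},
\[
\Lambda_n=\int\exp\left(\ell_n(\beta+v)-\ell_n(\beta)\right)f(v)\,\mathrm dv
\]
is a non-negative supermartingale with $\Lambda_0=1$. Define $X=\max\{1,\log\sup_n\Lambda_n\}$. Ville's inequality gives the stated tail bound.

Fix $n$ and $b$, and let $R=(1+\tau_n(b))^{-1/2}\leq1$. For $|y|\leq R$, Taylor's formula and Eq.~\eqref{eq:sc} give
\[
\ell_n(b+y)\geq\ell_n(b)+y\T\nabla\ell_n(b)-(e-2)\,y\T I_n(b)y\geq\ell_n(b)+y\T\nabla\ell_n(b)-1.
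\]
Restrict the integral that defines $\Lambda_n$ to $v=b-\beta+y$, $|y|\leq R$. On this ball $f\geq e^{-|b-\beta|-1}/(d!\,\omega)$, and the average of $\exp(y\T\nabla\ell_n(b))$ is at least $1$ by Jensen's inequality. Thus $\Lambda_n\geq\exp(\ell_n(b)-\ell_n(\beta)-|b-\beta|-2)R^d/d!$, which yields
\begin{equation}
\label{eq:lr}
\ell_n(b)-\ell_n(\beta)\leq X+|b-\beta|+L(\tau_n(b))\qquad\text{for all }n\text{ and }b.
\end{equation}

For (a), write $u=|\hat\beta_n-\beta|$, $\hat\lambda=\lambda_n(\hat\beta_n)$ and $\hat L=L(\tau_n(\hat\beta_n))\geq2$. Since $X\geq1$, it can be assumed that $u>\varepsilon_n$, and then $u/(2+u)\geq\varepsilon_n/3$. Expanding about $\hat\beta_n$, where the gradient vanishes, and using Eqs.~\eqref{eq:sc} and \eqref{eq:eps},
\[
\ell_n(\hat\beta_n)-\ell_n(\beta)\geq\hat\lambda u^2\int_0^1(1-x)e^{-xu}\,\mathrm dx=\hat\lambda(e^{-u}-1+u)\geq\frac{\hat\lambda u^2}{2+u}\geq\frac{2\hat Lu}{\varepsilon_n}.
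\]
By Eq.~\eqref{eq:lr}, the left-hand side is at most $X+u+\hat L\leq X+(1+\hat L)u/\varepsilon_n$. Hence $(\hat L-1)u/\varepsilon_n\leq X$, which proves (a).

For (b), consider the ball $|b-\beta|\leq1$. On it, $\lambda_n(b)\geq\lambda_n/e$ and $L(\tau_n(b))\leq L(\tau_n)+d/2\leq2L(\tau_n)$. Suppose that $\ell_n(b)\geq\ell_n(\beta)$ at a boundary point $b$. Strong concavity then gives
\[
\ell_n\left(\frac{b+\beta}2\right)-\ell_n(\beta)\geq\frac{\lambda_n}{8e}>X+\frac12+2L(\tau_n),
\]
in contradiction with Eq.~\eqref{eq:lr}. The concave function $\ell_n$ therefore has a maximizer inside the ball, and $\varepsilon_n^2\leq12eL(\tau_n)/\lambda_n\leq x^2$.
\qed

\subsection{Proof of Theorem~\ref{th:mse}}

The stages of Algorithm~\ref{al:main} are regarded as defined for all $k$ on the infinite data sequence. They are then independent of $K$.

\emph{Regularity of $h_k$.} Eq.~\eqref{eq:sc}, applied in both directions, implies that
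\begin{equation}
\label{eq:Jdiff}
-(e^{|u|}-1)J_t(b)\preceq J_t(b+u)-J_t(b)\preceq(e^{|u|}-1)J_t(b).
\end{equation}
Eq.~\eqref{eq:g} implies that $|\nabla g(b+u)-\nabla g(b)|\leq(e^{|u|}-1)s(b)$ and $s(b)/s(b_0)\leq M_0(b)$. Since
\[
\nabla h_k(b)=\frac{\nabla g(b)}{s(b_0)}-\sum_{j=1}^k\sum_{t\in B_j}J_t(b)w_j,
\]
it follows that, for all $k\geq0$, $b$ and $u$,
\begin{equation}
\label{eq:reg}
\begin{gathered}
1\leq M_k(b+u)\leq e^{|u|}M_k(b),\qquad|\nabla h_k(b)|\leq M_k(b),\\
|\nabla h_k(b+u)-\nabla h_k(b)|\leq(e^{|u|}-1)M_k(b).
\end{gathered}
\end{equation}

\emph{Termination.} By Eq.~\eqref{eq:informative} and Proposition~\ref{pr:radius}, with probability $1$ there is a subsequence along which $\varepsilon_n\to0$ and $\hat\beta_n\to\beta$. Thus $n_0$ is finite. If $n_{k-1}$ is finite, so is $m_k$, because $\tau_m(b_{k-1})\to\infty$. The functions $\nabla h_k$ and $M_k$ are continuous, so Eq.~\eqref{eq:stop} is eventually met along the subsequence. Hence every $n_k$ is finite. Moreover, Eq.~\eqref{eq:stop} and $M_k\geq1$ give $\varepsilon_{n_k}\leq\delta_k$, and so
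\begin{equation}
\label{eq:close}
|b_k-\beta|\leq\varepsilon_{n_k}X\leq\delta_kX\leq\delta X,\qquad k\geq0.
\end{equation}
The tail bound for $X$, together with $\delta\leq q\leq1/40$, gives
\begin{equation}
\label{eq:mom}
\E\left[e^{3\delta X}\right]\leq\frac{e^{3\delta}}{1-3\delta}\leq1+7q,\qquad
\E\left[X^4e^{4\delta X}\right]\leq e^{0.1}+\frac{24}{0.9^5}<42.
\end{equation}

\emph{The martingale part.} The two sides of Eq.~\eqref{eq:mgf} agree at $v=0$. Comparing their first two derivatives there shows that, given $\F_{t-1}$, the response $Z_t$ has mean $\nabla\psi_t(\beta)$ and covariance matrix at most $J_t(\beta)$. Let $c=s(b_0)/s(\beta)\leq e^{\delta X}$, and define
\[
D_k=c\sum_{t\in B_k}w_k\T\left(Z_t-\nabla\psi_t(\beta)\right).
\]
Both expressions in Eq.~\eqref{eq:block} are non-decreasing in $m$, and $\psi_t$ is $\F_{t-1}$-measurable. Consequently $\{t\in B_k\}\in\F_{t-1}$, and the coefficient $c\,w_k1\{t\in B_k\}$ is $\F_{t-1}$-measurable. By Eqs.~\eqref{eq:sc}, \eqref{eq:block} and \eqref{eq:close},
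\[
c^2\sum_{t\in B_k}w_k\T J_t(\beta)w_k\leq e^{3\delta X}V_k.
\]
Each $D_k$ is thus the limit of an $L^2$-bounded martingale, with $\E[D_k]=0$ and $\E[D_k^2]\leq(1+7q)V_k$. The $D_k$ are orthogonal because the sets $B_k$ are disjoint. It follows that
\[
T=\frac{\zeta}{s(\beta)}+\sum_{k\geq1}D_k
\]
converges in $L^2$ and has mean $\zeta/s(\beta)$. Since $\sum_{k\geq2}V_k\leq q^2A/8$,
\begin{equation}
\label{eq:varT}
\Var[T]\leq(1+7q)(1-20q+q^2/8)A\leq(1-13q)A.
\end{equation}

\emph{The remainders.} Let $u=|b_k-\beta|$. Integrating the last inequality in Eq.~\eqref{eq:reg} along a segment, and then using $e^u-1-u\leq u^2e^u$ and Eqs.~\eqref{eq:stop} and \eqref{eq:close}, gives for $k\geq1$
\[
|h_k(\beta)-h_k(b_k)|\leq|\nabla h_k(b_k)|\,u+M_k(b_k)(e^u-1-u)\leq\theta_kX^2e^{\delta X}.
\]
Define $R_k=T-c\,h_k(b_k)$. Since $c\,h_k(\beta)=\zeta/s(\beta)+D_1+\cdots+D_k$,
\[
R_k=\sum_{j>k}D_j+c\left(h_k(\beta)-h_k(b_k)\right).
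\]
Noting that $\sum_{j>k}V_j\leq9\theta_k^2/8$, and using Eq.~\eqref{eq:mom},
\begin{equation}
\label{eq:Rk}
\sqrt{\E[R_k^2]}\leq\left(\sqrt{9(1+7q)/8}+\sqrt{42}\right)\theta_k\leq8\theta_k.
\end{equation}

\emph{Random truncation.} This step follows \cite{Rhee15}. Let $\chi_k=1\{K\geq k\}/q_k$. Summation by parts in Eq.~\eqref{eq:est} gives
\[
\frac{\hat\zeta}{s(\beta)}=T+\sum_{k\geq1}R_k(\chi_{k+1}-\chi_k).
\]
The sequence $(\chi_k)$ is a martingale independent of the data, and $\E[(\chi_{k+1}-\chi_k)^2]\leq1/q_{k+1}$. The terms of the series therefore have mean zero, and are orthogonal to each other and to $T$. By Eq.~\eqref{eq:Rk}, their second moments add up to at most
\[
64\sum_{k\geq1}\frac{\theta_k^2}{q_{k+1}}=\frac{64\pi^2}{54}\,qA\leq12qA.
\]
The series thus converges in $L^2$, and $\E[\hat\zeta]=\zeta$. Adding Eq.~\eqref{eq:varT} gives $\Var[\hat\zeta]/s(\beta)^2\leq(1-q)A$.
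\qed

\subsection{Proof of Proposition~\ref{pr:stable}}

Part (a) is immediate, since $I_n=\tau_n$.

For (b), let $T_i=\tr(G_1+\cdots+G_i)$, which tends to infinity with probability $1$. Let $y_i$ be a fixed entry of $(G_i-(\tr G_i)\Sigma)/B$. Both $G_i$ and $(\tr G_i)\Sigma$ are positive semidefinite with norm at most $\tr G_i$, so their difference also has norm at most $\tr G_i$. The $y_i$ are therefore i.i.d.\ with mean zero, $|y_i|\leq1$ and $y_i^2\leq\tr G_i$. For $|c|\leq1/2$, the non-negative martingale $\prod_{l\leq i}(1+cy_l)$ is at least $\exp(c(y_1+\cdots+y_i)-c^2T_i)$.

Apply Ville's inequality at level $e^{x+j}$ with $c=\pm2^{-j}$, for each $j\geq1$ and each entry. With probability at least $1-2d^2e^{-x}$,
\[
|y_1+\cdots+y_i|\leq2^{-j}T_i+2^j(x+j)\qquad\text{for all }i,\ j\text{ and all entries}.
\]
Choosing $j$ so that $2^{j-1}\leq\sqrt{1+T_i}<2^j$ bounds the right-hand side by $(1+2x+2j)\sqrt{1+T_i}$, where $j\leq1+\log_2\sqrt{1+T_i}$. An incomplete group changes $I_n-\tau_n\Sigma$ by at most $B$ in norm. Hence, with the above probability, Eq.~\eqref{eq:stable} holds with $C(1+x)$ in place of $\Gamma$, where $C$ depends only on $d$, $B$ and $\nu$. As $x>0$ is arbitrary, the moment bounds follow.
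\qed

\subsection{Proof of Theorem~\ref{th:info}}

Let $Y=\Gamma Xe^{\delta X}$. The letter $C$ denotes constants that depend only on the quantities listed in the theorem, and in particular not on $k$ or $A$. The notation $x\lesssim y$ means that $x\leq CY^Cy$ with probability $1$. For any fixed $C$, the Cauchy--Schwarz inequality shows that $\E[Y^C]$ is bounded once $A$ is so small that $2C\delta\leq1/2$. Note also that $e^{xX}-1\lesssim x$ for $0\leq x\leq\delta$.

\emph{Preliminaries.} By Eq.~\eqref{eq:stable}, there is a random $\tau^*\geq1$ with $\tau^*\lesssim1$ such that
\begin{equation}
\label{eq:cond}
\lambda_n\geq\sigma\tau_n/2\qquad\text{whenever }\tau_n\geq\tau^*.
\end{equation}
In particular the design is informative. From Eq.~\eqref{eq:par1}, the quantity $U_k=\delta_k^{-2}+\delta_k^{4\nu}/\theta_k^2$ satisfies
\[
1\leq U_k\leq C\left(4^kA^{-2/3}+k^2(9/16^\nu)^kA^{-1+4\nu/3-2\kappa}\right).
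\]
Since $\kappa<2\nu/3\leq1/3$, there are constants $\alpha>1$, $\gamma\in(2,9)$ and $\xi>0$ such that
\begin{equation}
\label{eq:U}
2\alpha/3\leq1-\kappa,\qquad U_k^\alpha\leq C\gamma^kA^{\xi-1}\quad(k\geq1).
\end{equation}
For $\tau_n\geq1$ it holds that $X+L(\tau_n)\leq CX\tau_n^{1-1/\alpha}$. Eq.~\eqref{eq:cond} and Proposition~\ref{pr:radius}(b) then imply, for all $x\in(0,1]$, that
\begin{equation}
\label{eq:time}
\varepsilon_n\leq x\qquad\text{whenever }\tau_n\geq CY^Cx^{-2\alpha}.
\end{equation}

\emph{Cancellation in one stage.} Fix $k\geq1$. Abbreviate $n=n_{k-1}$, $b=b_{k-1}$, $\varepsilon=\varepsilon_n$, $r=r_{k-1}$, $w=w_k$ and $H=H_k$. Let $\hat\tau$ and $S$ be as in the algorithm, and let $Q=\sum_{t\in B_k}J_t(b)$. Then $H\geq\hat\tau\geq\lambda_n(b)\geq\varepsilon^{-2}$. In addition,
\begin{equation}
\label{eq:Sinv}
\|S^{-1}\|=\hat\tau/\lambda_n(b)\lesssim1.
\end{equation}
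This follows from Eqs.~\eqref{eq:sc}, \eqref{eq:close} and \eqref{eq:cond} if $\tau_n\geq\tau^*$, and from $\lambda_n(b)\geq1$ otherwise.

Let $G\geq\varepsilon^{-2}$, and let $m$ satisfy $\tau_m(b)\leq2G$. By Eqs.~\eqref{eq:stable}, \eqref{eq:Jdiff} and \eqref{eq:close},
\[
\|I_m(b)-\tau_m(b)\Sigma\|\leq\Gamma(1+\tau_m)^{1-\nu}+2(e^{\varepsilon X}-1)\tau_m\lesssim G\varepsilon^{2\nu}.
\]
Using this with $(m,G)=(n,\hat\tau)$ and with $(m,G)=(m_k,H)$ gives
\begin{equation}
\label{eq:SQ}
\|S-\Sigma\|\lesssim\varepsilon^{2\nu},\qquad\|Q-(\tr Q)S\|\lesssim H\varepsilon^{2\nu}.
\end{equation}

The matrix $J=J_{m_k+1}(b)$ has $\tr J\lesssim1\leq H\varepsilon^{2\nu}$. By the maximality of $m_k$, $Q+J$ violates one of the conditions in Eq.~\eqref{eq:block}. If it violates the first, then $H-\tr Q<\tr J$. If it violates the second, then $w\neq0$ and $w\T(Q+J)w>V_k\geq Hw\T Sw$ by Eq.~\eqref{eq:w}, so that
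\[
(H-\tr Q)\,w\T Sw<w\T\left(Q-(\tr Q)S+J\right)w\lesssim|w|^2H\varepsilon^{2\nu}.
\]
In view of Eq.~\eqref{eq:Sinv}, both cases give $0\leq H-\tr Q\lesssim H\varepsilon^{2\nu}$. Together with Eq.~\eqref{eq:SQ}, this shows that $\|HS-Q\|\lesssim H\varepsilon^{2\nu}$. Now $\nabla h_k(b)=r-Qw=(HS-Q)w$ and $H|w|=|S^{-1}r|\lesssim|r|$. Writing $\mu_k=M_k(\beta)$, it is concluded that
\begin{equation}
\label{eq:cancel}
|\nabla h_k(b_{k-1})|\lesssim|r_{k-1}|\,\varepsilon_{n_{k-1}}^{2\nu},\qquad0\leq\mu_k-\mu_{k-1}\leq e^{\delta X}H|w|\lesssim|r_{k-1}|.
\end{equation}

\emph{A bound on the curvature for all stages.} By Eq.~\eqref{eq:reg}, $|r_{k-1}|\lesssim\mu_{k-1}$, and therefore $\mu_k\lesssim\mu_{k-1}$. The first condition in Eq.~\eqref{eq:stop} holds at $n_k$ for all $k\geq0$, because $M_0(b_0)=1$. It follows that both $\varepsilon_{n_{k-1}}^2$ and $\varepsilon_{n_k}^2$ are $\lesssim\delta_k^2/\mu_k$. Start from Eq.~\eqref{eq:cancel} and use Eq.~\eqref{eq:reg} to move from $b_{k-1}$ to $\beta$, and from $\beta$ to $b_k$. This gives, for $k\geq1$,
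\[
|\nabla h_k(\beta)|+|r_k|\lesssim\mu_k\left(\varepsilon_{n_{k-1}}^{2\nu}+\varepsilon_{n_k}^{2\nu}\right)\lesssim\mu_k^{1-\nu}\delta_k^{2\nu}.
\]
No induction on $k$ has been used, so the constants do not depend on $k$. The sequence $\mu_k\geq1$ is non-decreasing, and $\mu_1\lesssim\mu_0\lesssim1$. Summing its increments by means of Eq.~\eqref{eq:cancel},
\[
\mu_k\lesssim\mu_1+\mu_k^{1-\nu}\sum_{j\geq1}\delta_j^{2\nu}\lesssim\mu_k^{1-\nu}.
\]
Consequently, for all $k\geq1$,
\begin{equation}
\label{eq:flat}
\mu_k\lesssim1,\qquad|\nabla h_k(\beta)|+|r_k|\lesssim\delta_k^{2\nu}.
\end{equation}

\emph{Length of a stage.} If $n>m_k$ and $\varepsilon_n\leq\delta_k$, then Proposition~\ref{pr:radius}(a) and Eqs.~\eqref{eq:reg} and \eqref{eq:flat} give
\[
M_k(\hat\beta_n)\lesssim1,\qquad|\nabla h_k(\hat\beta_n)|+M_k(\hat\beta_n)\varepsilon_n\lesssim\delta_k^{2\nu}.
\]
Thus Eq.~\eqref{eq:stop} holds as soon as $\varepsilon_n\leq\min\{\delta_k,\theta_k\delta_k^{-2\nu}\}/(CY^C)$. By Eqs.~\eqref{eq:U} and \eqref{eq:time}, this is the case whenever $\tau_n\geq W_k$, for some $W_k\lesssim\gamma^kA^{\xi-1}$. As each step adds at most $\Gamma$ to $\tau_n$,
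\begin{equation}
\label{eq:rec}
\tau_{n_k}\leq\Gamma+\max\{\tau_{m_k},W_k\},\qquad\tau_{m_k}\leq\tau_{n_{k-1}}+e^{\delta_{k-1}X}H_k.
\end{equation}

\emph{The first stage.} Let $\tau^\circ=a\T\Sigma^{-1}a/A$, so that $|a|^2/A\leq\tau^\circ\leq1/(\sigma A)$. Eqs.~\eqref{eq:U} and \eqref{eq:time} give $\tau_{n_0}\lesssim\delta^{-2\alpha}\lesssim A^{\kappa-1}$. By Eq.~\eqref{eq:g}, $|r_0|\leq1$ and $|r_0-a|\leq2(e^{\delta X}-1)\lesssim\delta$. Eqs.~\eqref{eq:Sinv} and \eqref{eq:SQ} for $k=1$ give $\|S^{-1}-\Sigma^{-1}\|\lesssim\delta^{2\nu}\leq A^\kappa$. Also $1/V_1\leq(1+A^\kappa)/A$. Substituting into Eq.~\eqref{eq:w} yields $H_1-\tau^\circ\lesssim A^{\kappa-1}$, and then $\tau_{m_1}-\tau^\circ\lesssim A^{\kappa-1}$. Furthermore, for a fixed integer $j\geq\max\{1,\kappa/\xi\}$,
\[
W_1-\tau^\circ\leq\tau^\circ(W_1/\tau^\circ)^j\lesssim A^{j\xi-1}\leq A^{\kappa-1}.
\]
Hence, by Eq.~\eqref{eq:rec},
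\begin{equation}
\label{eq:first}
\tau_{n_1}-\tau^\circ\lesssim A^{\kappa-1}.
\end{equation}

\emph{The remaining stages.} For $k\geq2$, Eqs.~\eqref{eq:Sinv} and \eqref{eq:flat} give $r_{k-1}\T S^{-1}r_{k-1}/V_k\lesssim U_{k-1}$, while $\hat\tau\leq e^{\delta_{k-1}X}\tau_{n_{k-1}}$. Eqs.~\eqref{eq:U} and \eqref{eq:rec} then imply
\[
\tau_{n_k}\leq2e^{2\delta_{k-1}X}\tau_{n_{k-1}}+CY^C\gamma^k/A.
\]
Since $\prod_{k\geq2}e^{2\delta_{k-1}X}=e^{2\delta X}$ and $\gamma>2$, iterating from Eq.~\eqref{eq:first} gives $\tau_{n_k}\lesssim\gamma^k/A$.

Finally, $K$ is independent of the data and $\gamma<9$. For $A$ small enough it follows that
\[
\E[\tau_N]\leq\E[\tau_{n_1}]+\sum_{k\geq2}q_k\E[\tau_{n_k}]\leq\tau^\circ+CA^{\kappa-1}+\frac{Cq}A\sum_{k\geq2}\left(\frac\gamma9\right)^k.
\]
Using $q=A^\kappa/40$ and $\tau^\circ\geq|a|^2/A$, this gives Eq.~\eqref{eq:info}.
\qed

\subsection{Proof of Proposition~\ref{pr:lower}}

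Let $F$ be the supremum in Eq.~\eqref{eq:lower}, which can be assumed finite. Denote the estimator by $\tilde\zeta$, and include its auxiliary randomness, if any, in $\F_0$. Draw $x$ from the density $f(x)=\cos^2(\pi x/(2l))/l$ on $[-l,l]$, which has $\int(f')^2/f=\pi^2/l^2$, and generate the data under $b=\beta+xv$. The joint density of $x$ and the stopped data, with respect to $\mathrm dx\times\Pr_\beta$, is $f(x)\exp(\ell_N(b)-\ell_N(\beta))$. Its logarithmic derivative in $x$ is
\[
W=f'(x)/f(x)+v\T\nabla\ell_N(b).
\]
Given $x$, the second term is a stopped $L^2$-bounded martingale, with mean zero and second moment $v\T\E_b[I_N(b)]v\leq F$. Thus $\E[W^2]\leq\pi^2/l^2+F$. Integration by parts in $x$ gives $\E[(\tilde\zeta-a\T b)W]=a\T v$, where Fubini's theorem applies because both factors are square integrable. By the Cauchy--Schwarz inequality, $(a\T v)^2\leq A(\pi^2/l^2+F)$.
\qed

\subsection{Proof of Theorem~\ref{th:eff}}

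Eq.~\eqref{eq:stable} implies that $I_N\preceq(\tau_N+\Gamma(1+\tau_N)^{1-\nu}/\sigma)\Sigma$. By H\"older's inequality and Theorem~\ref{th:info},
\[
\E\left[\Gamma(1+\tau_N)^{1-\nu}\right]\leq\left(\E\left[\Gamma^{1/\nu}\right]\right)^\nu(1+\E[\tau_N])^{1-\nu}\leq CA^{\nu-1}\leq CA^{\kappa-1}.
\]
Therefore $\E[I_N]\preceq(1+CA^\kappa)(a\T\Sigma^{-1}a/A)\Sigma$, from which $a\T(\E[I_N])^{-1}a\geq A/(1+CA^\kappa)$. Since $\nabla g(\beta)=s(\beta)a$, Theorem~\ref{th:mse} and Eq.~\eqref{eq:eta} yield Eq.~\eqref{eq:eff}.

Part (a) follows from Proposition~\ref{pr:stable}(a). For part (b), apply Proposition~\ref{pr:stable}(b) with groups of one step, $B=1$ and any $\nu\in(3\kappa/2,1/2)$. Here $J_t(\beta)=\phi(\beta\T x_t)x_tx_t\T$, with $\phi(z)=e^z/(1+e^z)^2$. Since $|(\log\phi)'|\leq1$, the factor $\phi(\beta\T x_t)$ is within a factor $e^{|\tilde\beta|}$ of its value for $\tilde\beta=0$, which is not random. Hence $\Sigma\succeq e^{-2|\tilde\beta|}\E[x_1x_1\T]$, and this bounds $\sigma$ from below independently of $\beta_1$.
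\qed

\begin{thebibliography}{99}

\bibitem{Bach10}
Bach F (2010) Self-concordant analysis for logistic regression. Electronic Journal of Statistics 4:384--414

\bibitem{Blanchet19}
Blanchet JH, Glynn PW, Pei Y (2019) Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929

\bibitem{Borisov77}
Borisov VZ, Konev VV (1977) Sequential estimation of parameters of discrete processes. Automation and Remote Control 38:1475--1480

\bibitem{Chang01}
Chang YCI (2001) Sequential confidence regions of generalized linear models with adaptive designs. Journal of Statistical Planning and Inference 93:277--293

\bibitem{Chang92}
Chang YCI, Martinsek AT (1992) Fixed size confidence regions for parameters of a logistic regression model. Annals of Statistics 20(4):1953--1969

\bibitem{Cox75}
Cox DR (1975) Partial likelihood. Biometrika 62(2):269--276

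\bibitem{Deshpande18}
Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. In: Proceedings of the 35th International Conference on Machine Learning

\bibitem{Firth93}
Firth D (1993) Bias reduction of maximum likelihood estimates. Biometrika 80(1):27--38

\bibitem{Gill95}
Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1:59--79

\bibitem{King01}
King G, Zeng L (2001) Logistic regression in rare events data. Political Analysis 9(2):137--163

\bibitem{Konev95}
Konev V, Lai TL (1995) Estimators with prescribed precision in stochastic regression models. Sequential Analysis 14(3):179--192

\bibitem{Lai82}
Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics 10(1):154--166

\bibitem{Lee24}
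Lee J, Yun SY, Jun KS (2024) A unified confidence sequence for generalized linear models, with applications to bandits. In: Advances in Neural Information Processing Systems 37. arXiv:2407.13977

\bibitem{Leiner26}
Leiner J, Bibaut A, Kallus N, Ramdas A, Khamaru K (2026) Adaptive inference for functionals of M-estimands. arXiv:2609.39274

\bibitem{McLeish11}
McLeish D (2011) A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods and Applications 17(4):301--315

\bibitem{Mendo25}
Mendo L (2025) Estimating odds and log odds with guaranteed accuracy. Statistical Papers 66(1):1--17

\bibitem{Mendo26a}
Mendo L (2026) Estimation of relative risk, odds ratio and their logarithms with guaranteed accuracy and controlled sample size ratio. Statistical Papers 67(3):1--55

\bibitem{Mendo26b}
Mendo L (2026) Efficient estimation of relative risk, odds ratio and their logarithms for rare events. arXiv:2604.04278

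\bibitem{Rhee15}
Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. Operations Research 63(5):1026--1043

\bibitem{Robbins70}
Robbins H (1970) Statistical methods related to the law of the iterated logarithm. Annals of Mathematical Statistics 41(5):1397--1409

\bibitem{Sellke83}
Sellke T, Siegmund D (1983) Sequential analysis of the proportional hazards model. Biometrika 70(2):315--326

\bibitem{Vihola18}
Vihola M (2018) Unbiased estimators and multilevel Monte Carlo. Operations Research 66(2):448--462

\bibitem{Wolfowitz47}
Wolfowitz J (1947) The efficiency of sequential estimates and Wald's equation for sequential processes. Annals of Mathematical Statistics 18(2):215--230

\end{thebibliography}

\end{document}
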